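# A Short Proof of the Bandlet Estimation Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peyré, Le Pennec, Dossal and Mallat showed that thresholding in a best orthogonal bandlet basis estimates geometrically regular images at the minimax rate, up to a logarithmic factor. This article gives a short, self-contained proof of their theorem, including the approximation bound on which it rests. The images may be blurred. Before blurring they are $\mathrm C^\alpha$ outside finitely many $\mathrm C^\alpha$ curves of finite length, which for $\alpha>1$ are tangent neither to each other nor to the image border. For bandlets of order $p>\alpha$ built on $\mathrm C^p$ wavelets, the risk on $N$ pixels at a noise level $\varepsilon\le1$ is $O\big((\varepsilon^2\log N)^{\alpha/(\alpha+1)}\big)$, uniformly in the blur.

**Keywords:** Bandlets, Alpert bases, nonlinear approximation, minimax estimation, model selection

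## Introduction

An image $f_N$ with $N$ pixels is observed as
$$Y=f_N+\varepsilon W,$$
where $W$ is a standard Gaussian vector and $\varepsilon$ is known. Over images that are $\mathrm C^\alpha$ away from $\mathrm C^\alpha$ edges, the minimax quadratic risk in white noise has order $\varepsilon^{2\alpha/(\alpha+1)}$ [1]. Peyré, Le Pennec, Dossal and Mallat [2] threshold $Y$ in a bandlet basis selected from the data. Their estimator $F$ uses neither $\alpha$ nor the blur, and it satisfies
$$E\|f_N-F\|^2\le C\big(\log_2(N)\,\varepsilon^{\frac{2\alpha}{\alpha+1}}+N^{-1}\big).\tag{1}$$

The detailed proof [3] combines a model selection inequality with the approximation theorem of Mallat and Peyré [4]. Most of the difficulty lies in that theorem, which is the subject of a long article. We prove both results from first principles. Three observations keep the approximation argument short.

- Near an edge, one change of variables writes the wavelet coefficients as an integral of explicit functions, and Taylor's formula applies under the integral sign.
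- The Alpert coefficients to keep are found by counting the bands that straddle a few cuts. Lagrange interpolation disposes of the widest bands.
- Scale and blur enter the cost of an edge through a single number, its energy in the subband. One computation therefore covers sharp and blurred edges, and the sum over scales is geometric.

The article [2] gives its setting in outline, so we fix the details in Sections 1 and 2.1. We take $\mathrm C^p$ wavelets and $p>\alpha$, the latter as in [3, Theorem 2]. The endpoint $p=\alpha$, which [2] allows when discussing complexity, is not treated. Edges have finite length, which is a restriction only for $\alpha<1$, and the image border counts as an edge in the non-tangency condition. We obtain (1) for $\varepsilon\le1$, as a consequence of a sharper bound valid for every $\varepsilon$. As written, (1) cannot hold for arbitrarily large $\varepsilon$ (Section 3.3).

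## 1. GEOMETRIC IMAGES IN WHITE NOISE

### 1.1 Wavelets and Pixels

Fix an integer $p\ge1$ and a separable orthonormal wavelet basis of $L^2([0,1]^2)$, adapted to the border [5], with compactly supported $\mathrm C^p$ mother wavelets. It consists of finitely many coarse scaling functions and three *subbands* at each sufficiently small scale $a=2^j\le1$. A subband is a family $\psi_{a,x}$ indexed by $x\in a\mathbb Z^2\cap[0,1)^2$.

Each $\psi_{a,x}$ is supported within distance $K_0a$ of $x$, is $O(a^{-1})$, and is orthogonal to the polynomials of degree $<p$. When $x$ is farther than $K_0a$ from the border, $\psi_{a,x}=a^{-1}\psi((\cdot-x)/a)$, where $\psi$ is the mother wavelet of the subband.

For $N\ge4$ a power of 4, the space of images with $N$ pixels is spanned by the scaling functions and the subbands with $a>N^{-1/2}$. We write $f_N$ for the projection of $f$ on this space. The noise $W$ is standard Gaussian in it.

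### 1.2 Image Model

Let $\alpha>0$. Following [1, 6], a function $f$ on $[0,1]^2$ is *$\mathrm C^\alpha$ geometrically regular* if $f=\tilde f*h$, with the following properties.

- The kernel $h$ is either the Dirac mass, in which case we set $s=0$, or is supported in $[-s,s]^2$ with $0<s\le1$ and $\|h\|_{\mathrm C^\alpha}\le s^{-2-\alpha}$.
- The function $\tilde f$ is defined on a square containing $[-s,1+s]^2$ and is $\mathrm C^\alpha$ outside an edge set $\mathcal C$. That is, its derivatives of order $<\alpha$ are bounded there, and those of order $\lceil\alpha\rceil-1$ vary by $O(l^{\alpha+1-\lceil\alpha\rceil})$ along any path of length $l$ that avoids $\mathcal C$.
- The set $\mathcal C$ is a finite union of compact arcs of finite length. If $\alpha>1$, these are simple regular $\mathrm C^\alpha$ arcs. They meet each other and the border of $[0,1]^2$ at finitely many points, and no two branches, border included, leave a point in the same direction.

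The notations $\lesssim$ and $O(\cdot)$ hide constants that depend on $\alpha$, $p$, the wavelets and $\tilde f$, but never on $h$, $s$, $N$, $\varepsilon$ or the threshold. Expanding $h$ at a point just outside its support gives $\|h\|_\infty\lesssim s^{-2}$. Hence $h$ has total mass $\|h\|_1\lesssim1$.

For $\alpha>1$, let $V$ be the finite set of *vertices*, meaning the end points of the arcs and the meeting points above. Branches leaving a vertex separate linearly with the distance to it. Together with compactness away from $V$, this gives a constant $\kappa>0$ with the following property.

**(G)** If $z\in\mathcal C$ and $0<\rho\le\kappa\,d(z,V)$, the disc of center $z$ and radius $\rho$ avoids the border. Up to an exchange of the axes, it meets $\mathcal C$ only on the graph of a function $g$ on $[z_1-\rho,z_1+\rho]$, with $|g'|\le2$ and $\|g\|_{\mathrm C^\alpha}\lesssim1$.

### 1.3 Earlier Work

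**Geometric approximation.** Wavelet thresholding [7] does not exploit the smoothness of edges. Wedgelets [8] and curvelets [9] do so up to $\alpha=2$. Higher orders, with blur, were reached by the warped bandlets of Le Pennec and Mallat [6], and then by the orthogonal bandlets of Mallat and Peyré [4], which use Alpert's multiwavelets [10].

Proposition 1 below is the theorem of [4], in the Lagrangian form used in [3]. The overall plan also comes from [4, 6]: establish an anisotropic regularity along the edge, approximate by polynomials on bands, and isolate the junctions with dyadic squares. Our contribution is the short execution of this plan. The interpolation inequality (3) is an elementary discrete Remez inequality; see [11] for that subject.

**Model selection.** Proposition 2 is a special case of the theory of Barron, Birgé and Massart [12]. Its proof is the standard one for $\ell^0$ penalties, and close versions appear in [3] and [13]. We include it for completeness and claim no novelty for it.

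## 2. APPROXIMATION IN ORTHOGONAL BANDLET BASES

### 2.1 The Bandlet Dictionary

A geometry $\lambda$ assigns to each subband a partition of $[0,1)^2$ into dyadic squares of side at least $a$. A square $S$ of side $na$ contains $n\times n$ indices, and we also write $S$ for this set. Each square either keeps its wavelets or carries a *flow*, described, up to an exchange of the axes, by a polynomial
$$\Gamma(x_1)=\theta_0+\sum_{1\le i<p}\theta_i(x_1-y)^i,\qquad \theta_i\in N^{-1/2}\mathbb Z,\quad|\theta_i|\le N^{1/2}\quad(i\ge1).$$
Here $y$ is the abscissa of the left side of $S$. The constant $\theta_0$ has no effect on the basis and can be chosen freely.

Put $t=(x_2-\Gamma(x_1))/a$ and list the points of $S$ by increasing $t$, with a fixed rule for ties. Halving this list repeatedly, down to single points, produces the *bands*. Let $\mathcal P$ be the space of polynomials of total degree $<p$ in $(x_1,t)$. For a band $B$, let $\mathcal P(B)\subset\mathbb R^S$ consist of their restrictions to $B$, extended by zero, and let $P_B$ be the orthogonal projector on $\mathcal P(B)$.

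If $B$ has halves $B'$ and $B''$, the *details* of $B$ are a fixed orthonormal basis of
$$\big(\mathcal P(B')\oplus\mathcal P(B'')\big)\ominus\mathcal P(B).$$
There are $O(1)$ of them. The *Alpert basis* of $\mathbb R^S$ consists of an orthonormal basis of $\mathcal P(S)$ and the details of all bands. Two facts follow from the construction. In both, "energy" means a sum of squared coefficients.

- **(A1)** The energy of a vector $c$ on the details of $B$ and of its sub-bands is the squared distance from $c|_B$ to $\mathcal P(B)$.
- **(A2)** If $b$ is a band size, the energy of $c$ on the details of all bands larger than $b$ is at most $\sum_{|B|=b}\|P_Bc\|^2$.

Recombining the wavelets of each square with a flow by its Alpert basis gives the bandlet basis $\mathcal B(\lambda)$. The number $K_N$ of distinct vectors in all these bases is at most a power of $N$ that depends only on $p$. Everything below remains true for any larger dictionary with this property.

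The Lagrangian of [2] is
$$\mathcal L(f_N,T,\mathcal B)=\sum_{b\in\mathcal B}\min\big(\langle f_N,b\rangle^2,T^2\big).\tag{2}$$
It equals the minimum of $\|f_N-\varphi\|^2+T^2M$ over all $M$ and all combinations $\varphi$ of $M$ vectors of $\mathcal B$. It is a sum over the subbands, whose geometries are chosen independently. To bound it, we exhibit an approximation in each subband and add up the *costs*: $T^2$ per coefficient kept, plus the squared error.

### 2.2 Alpert Approximation of a Ridge

In this subsection we rescale so that $S=\{1,\dots,n\}^2$ and $t=x_2-\Gamma(x_1)$.

Let $Q$ be a polynomial of degree $<p$, considered on $l$ consecutive integers. Then
$$|Q|\le1\text{ at }r\ge p\text{ of these points}\quad\Longrightarrow\quad|Q|\lesssim(l/r)^p\text{ at all of them}.\tag{3}$$
Indeed, one can choose $p$ of the $r$ points with gaps at least $\lfloor r/p\rfloor$ and apply Lagrange's interpolation formula. Since $Q^2$ is at most twice its mean at half of the points or more, (3) gives
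$$\max Q^2\lesssim l^{-1}\sum Q^2\tag{4}$$
for $l\ge2p$. For $l<2p$, (4) is trivial.

The first lemma says that a thin ridge has a small projection on a wide band.

**LEMMA 1.** *Let $w\ge1$. Suppose that $|c|\le1$ and that $c$ has at most $w$ nonzero entries in each column. If a band $B$ has $nH$ points, then*
$$\|P_Bc\|^2\lesssim nw\,(w/H)^{1/(2p)}.$$

*Proof.* Since $\|c\|^2\le nw$, we may assume $H\ge2w$. The band meets column $i$ in $n_i$ consecutive points, on which the elements of $\mathcal P$ are polynomials of degree $<p$ in $x_2$. Let $P_i$ be the projector on these polynomials. Then $\|P_Bc\|^2\le\sum_i\|P_ic\|^2$.

Put $H'=\sqrt{wH}$. By (4), $\|P_ic\|^2\lesssim w^2/n_i$, so the columns with $n_i>H'$ contribute $O(nw(w/H)^{1/2})$. Call a column *short* if $1\le n_i\le H'$. Each short column contributes at most $w$, and it remains to count them.

Let $t_-$ and $t_+$ be the extreme values of $t$ on $B$. A nonzero $n_i$ differs by at most 1 from the length of $[t_-,t_+]\cap[1-\Gamma(i),n-\Gamma(i)]$. This length is the least of four polynomials in $i$:
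$$n-1,\qquad t_+-t_-,\qquad t_+-1+\Gamma(i),\qquad n-\Gamma(i)-t_-.$$
Some column has $n_i\ge H$, and there all four are at least $H/2$. At a short column, one of them lies in $[0,2H']$. By (3), this happens at $O(1+n(H'/H)^{1/p})$ columns. Since $H\le n$, this number is $O(n(w/H)^{1/(2p)})$. ∎

**LEMMA 2.** *Let $w\ge1$ and $q\ge2$ be integers. Cut a half-open interval of length $w$ into $wq$ half-open intervals of length $1/q$, and call their preimages under $t$ strips. Suppose that $|c|\le1$, that $c$ vanishes outside the strips, and that on each strip $c$ is uniformly within $q^{-p}$ of an element of $\mathcal P$. Then $c$ is approximated by $O(wq\log q)$ Alpert vectors with a squared error $O(nw\,q^{-2p})$.*

*Proof.* Each strip is a run of consecutive points of the list. So is their union, which has at most $w$ points per column. Call a band *split* if it meets this union but is not contained in a single strip. A split band straddles one of the $wq+1$ cuts. The number of split bands of size $b$ is therefore at most
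$$\min\big(wq+1,\ 2+nw/b\big).$$

Keep the basis of $\mathcal P(S)$, and the details of the split bands whose size satisfies
$$nq^{-2p-1}<b\le nw\,q^{4p^2}.$$
There are $O(\log q)$ such sizes with $b\le n$, and they give $O(wq\log q)$ vectors. The sizes $b>n$ give $O(w+\log q)$ vectors. The discarded details are of three kinds.

*Bands that are not split.* Apply (A1) to the maximal ones, which are disjoint. Each lies in a strip or misses the support of $c$. The energy is at most $nw\,q^{-2p}$.

*Small split bands.* They lie in the split bands of the largest size $b\le nq^{-2p-1}$. These contain at most $(wq+1)b\le2nw\,q^{-2p}$ points, which bounds the energy.

*Large bands.* If there are any, apply (A2) with the largest size $b\le nw\,q^{4p^2}$. At most three bands of this size meet the support of $c$. For each of them, Lemma 1 with $H\ge wq^{4p^2}/2$ gives $\|P_Bc\|^2\lesssim nw\,q^{-2p}$. ∎

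### 2.3 Wavelet Coefficients Along an Edge

Fix a subband of scale $a$ and let $c(x)=\langle f,\psi_{a,x}\rangle$. Define
$$\sigma=\max(a,s),\qquad A=a\,(a/\sigma)^\alpha,\qquad e=\sigma\,(a/\sigma)^{2\alpha},\qquad L=(a/\sigma)\,\sigma^{1/\alpha}.$$
These will be the width of an edge in the subband, the amplitude of its coefficients, their total energy, and the length over which they are regular.

Put $K=K_0+2$. The *tube* is the set of indices within distance $K\sigma$ of $\mathcal C$. We have
$$\#\text{tube}\lesssim\sigma/a^2,\qquad|c|\lesssim A,\qquad|c|\lesssim a^{1+\alpha}\ \text{ outside the tube}.\tag{5}$$
The first bound holds because $\mathcal C$ has finite length. The second follows from $\|f\|_\infty\lesssim1$ if $a\ge s$. If $a<s$, it follows from the vanishing moments, since $f$ has a $\mathrm C^\alpha$ seminorm $O(s^{-\alpha})$. Outside the tube, $f$ has a bounded $\mathrm C^\alpha$ norm around the support of the wavelet, which gives the third. In particular, the tube has energy $O(A^2\sigma/a^2)=O(e)$.

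At indices farther than $K_0a$ from the border, $c=\tilde f*\Psi$, where $\Psi=h*\big(a^{-1}\psi(-\cdot/a)\big)$. This kernel is supported in the disc of radius $K\sigma$, and
$$|\partial_2^i\Psi|\lesssim A\,\sigma^{-2}a^{-i}\qquad(0\le i\le p).\tag{6}$$
To see this, put the derivatives on $\psi$. If $a\ge s$, use $\|h\|_1\lesssim1$. If $a<s$, use $\|h\|_{\mathrm C^\alpha}\le s^{-2-\alpha}$ and the vanishing moments of $\partial_2^i\psi$.

**LEMMA 3.** *Let $1<\alpha<p$. There are constants $K'$ and $N_0$ such that the following holds for $N\ge N_0$ and $q\ge2$. Let $S$ be a dyadic square of side $\ell_S$ that meets the tube, with*
$$a\le\ell_S\le Lq^{-p/\alpha},\qquad d(S,V)\ge K'\max(\ell_S,\sigma).$$
*Then $S$ has a flow with two properties.*

1. *The tube indices of $S$ have $t$ in a half-open interval of integer length $w_S\lesssim\min(\ell_S,\sigma)/a$.*
2. *On every strip $\{t_0\le t<t_0+1/q\}$ of $S$, the vector $c$ is uniformly within $O(Aq^{-p})$ of an element of $\mathcal P$.*

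*Proof.* Apply (G) at a point of $\mathcal C$ within $K\sigma$ of $S$. All points used below are within $O(\max(\ell_S,\sigma))$ of that point. For $K'$ large they lie in the disc of (G), and $c=\tilde f*\Psi$ on $S$.

*The flow.* Let $\Gamma$ be the Taylor polynomial of degree $<\alpha$ of $g$ at $y$, with its nonconstant coefficients rounded to $N^{-1/2}\mathbb Z$. It is an admissible flow for $N\ge N_0$, and the rounding errors are at most $a$.

Write $x_1=y+L\xi$, so that $0\le\xi\le q^{-p/\alpha}\le1/q$ over $S$. For $|u|\le K\sigma$, set
$$D(\xi)=\frac{\Gamma(x_1)-g(x_1-u)}{a}.$$
For $1\le i<\alpha$ we have $\min(1,\alpha-i)\ge1-i/\alpha$, and hence
$$|D^{(i)}(0)|\lesssim\frac{L^i}{a}\big(a+\sigma^{\min(1,\alpha-i)}\big)\lesssim\frac{L^i}{a}\,\sigma^{1-i/\alpha}=(a/\sigma)^{i-1}\le1.$$
Also $L^\alpha/a=(a/\sigma)^{\alpha-1}\le1$. The Taylor polynomial $D_0$ of degree $<\alpha$ of $D$ at 0 thus has bounded nonconstant coefficients, and
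$$|D-D_0|\lesssim\xi^\alpha\le q^{-p}.$$

Taking $u=0$ gives $|\Gamma-g|\lesssim a$ over $S$. So $t$ varies by $O(\ell_S/a)$ on $S$, and $|t|\lesssim\sigma/a$ on the tube. This proves the first property.

*The change of variables.* In the convolution $\tilde f*\Psi$, write the argument of $\tilde f$ as $(x_1-u,\ g(x_1-u)+v)$. The Jacobian is 1, and we obtain
$$c(x)=\iint\Psi\big(u,\ a(t+D(\xi))-v\big)\,\Phi(\xi)\,du\,dv,\qquad\Phi(\xi)=\tilde f\big(x_1-u,\ g(x_1-u)+v\big).\tag{7}$$
For $x$ in a given strip, the integral can be restricted to a fixed rectangle $|u|\le K\sigma$, $|v-at_0|\lesssim\sigma$, whose area is $O(\sigma^2)$.

Fix $(u,v)$ in this rectangle with $v\ne0$. The function $\Phi$ follows $\tilde f$ along a translate of the edge, and this curve avoids $\mathcal C$. Since $L\le1$, the $\mathrm C^\alpha$ norm of $\Phi$ is bounded. Its Taylor polynomial $\Phi_0$ of degree $<\alpha$ therefore has bounded coefficients, and $|\Phi-\Phi_0|\lesssim q^{-p}$.

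By (6), replacing $D$ and $\Phi$ with $D_0$ and $\Phi_0$ changes the integrand of (7) by $O(A\sigma^{-2}q^{-p})$. Again by (6), all derivatives of order at most $p$ of the new integrand in $(\xi,t)$ are $O(A\sigma^{-2})$. On the strip, both $\xi$ and $t-t_0$ lie in $[0,1/q]$. The new integrand is thus within $O(A\sigma^{-2}q^{-p})$ of its Taylor polynomial of degree $<p$ at $(0,t_0)$. This polynomial belongs to $\mathcal P$. Integrating it over the rectangle proves the second property. ∎

### 2.4 Best Basis Approximation

**PROPOSITION 1.** *If $f$ is $\mathrm C^\alpha$ geometrically regular and $0<\alpha<p$, then for all $N$ and all $T>0$,*
$$\min_\lambda\mathcal L(f_N,T,\mathcal B(\lambda))\lesssim T^{2\alpha/(\alpha+1)}.$$

*Proof.* Put $\tau=T^{2\alpha/(\alpha+1)}$. Since $\mathcal L\le\min(\|f\|^2,NT^2)$, we may assume $T\le1$ and $N\ge N_0$. The scaling functions cost $O(T^2)$, which is $O(\tau)$.

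In a subband without flows, we can keep all the coefficients outside the tube or discard them all. By (5), the cheaper choice costs $O(\omega(a))$, where
$$\omega(a)=\min(a^{2\alpha},T^2a^{-2}),\qquad\sum_a\omega(a)\lesssim T^{2\alpha/(\alpha+1)}.\tag{8}$$
The bound on the sum holds for any $T>0$ and over any geometric sequence of ratio 2.

**The case $\alpha\le1$.** No flow is needed. The tube costs $O(\min(e,T^2\sigma/a^2))$. The scales $a\ge s$ contribute $\sum\min(a,T^2/a)\lesssim T\le\tau$. By (8) applied to $a/s$ and $T/s$, the scales $a<s$ contribute $O(s(T/s)^{2\alpha/(\alpha+1)})$, which is also $O(\tau)$.

**The case $\alpha>1$.** Put $R=e/\tau$. We show that each subband has a geometry of cost
$$O\big(\omega(a)+\tau\min(R,R^{-\eta})\big)\tag{9}$$
for some fixed $\eta>0$. This suffices: $e/a$ is nondecreasing in $a$, so $R$ at least doubles from one scale to the next, and (9) sums to $O(\tau)$.

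If $R\le1$, we obtain (9) by discarding the tube. Suppose now that $R>1$. Let $q\ge2$ be an integer, to be chosen at the end, and let $\ell$ be the largest power of two not exceeding $Lq^{-p/\alpha}$. We claim that the subband has a geometry of cost
$$O\Big(\omega(a)+e\,q^{-2p}+T^2\frac{\sigma}{a\ell}\,q\log q\Big).\tag{10}$$
If $\ell<a$, it is enough to keep the $O(\sigma/a^2)$ wavelets of the tube. So assume $\ell\ge a$.

*Segmentation.* Start from the grid of side $\ell$. Subdivide a square $S$ as long as $\ell_S>\sigma$ and $d(S,V)<K'\ell_S$. Each final square is of one of two types.

- It has side at most $\sigma$ and is at distance less than $K'\sigma$ from $V$. We keep all the wavelets of these squares. Their number is $O(\sigma^2/a^2)$, which is $O(\sigma/(a\ell))$ because $\ell\le L\le a/\sigma$.
- It satisfies $d(S,V)\ge K'\max(\ell_S,\sigma)$. If it meets the tube, we call it an *edge square* and give it the flow of Lemma 3. Otherwise we discard its coefficients.

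There are $O(\max(\ell,\sigma)/\ell^2)$ edge squares of side $\ell$, each with $w_S\lesssim\min(\ell,\sigma)/a$. The smaller ones arise from subdivisions near $V$. There are $O(1)$ of each size, and the number of sizes is $O(\log(2/\sigma))$. This is $O(1/\ell)$ because $\ell\le\sigma^{1/\alpha}$. Summing over all edge squares,
$$\sum_Sw_S\lesssim\frac{\sigma}{a\ell}.\tag{11}$$

*Approximation.* In each edge square, restrict $c$ to the indices whose $t$ lies in the interval given by Lemma 3. After division by a constant multiple of $A$, this vector satisfies the hypotheses of Lemma 2, with $n\le\ell/a$ and $w=w_S$. By (11), we keep $O\big(\frac{\sigma}{a\ell}q\log q\big)$ bandlets in all, with a squared error
$$O\Big(A^2\,\frac{\ell}{a}\,\frac{\sigma}{a\ell}\,q^{-2p}\Big)=O(e\,q^{-2p}).$$
The entries of $c$ that we have neglected all lie outside the tube. By (5), their energy is $O(a^{2\alpha})$, and
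$$a^{2\alpha}\le\ell^{2\alpha}\le L^{2\alpha}q^{-2p}=\sigma e\,q^{-2p}\le e\,q^{-2p}.$$
The triangle inequality now gives (10).

*Choice of $q$.* The definitions give $\sigma/(aL)=e^{-1/\alpha}$ and $T^2=\tau^{1+1/\alpha}$. The last two terms of (10) are therefore
$$O\Big(\tau\big(R\,q^{-2p}+R^{-1/\alpha}q^{(\alpha+p)/\alpha}\log q\big)\Big).$$
Since $\alpha<p$, we can fix $\beta$ with $\frac1{2p}<\beta<\frac1{\alpha+p}$. For $q=\lceil2R^\beta\rceil$, both terms are $O(\tau R^{-\eta})$ for some $\eta>0$. This proves (9). ∎

## 3. ESTIMATION IN A BEST BANDLET BASIS

### 3.1 The Estimator

The estimator of [2] selects a geometry $\lambda^\star$ that minimizes $\mathcal L(Y,T,\mathcal B(\lambda))$, and then thresholds:
$$F=\sum_{b\in\mathcal B(\lambda^\star),\ |\langle Y,b\rangle|\ge T}\langle Y,b\rangle\,b,\qquad T=\gamma\,\varepsilon\sqrt{\log_2N}.\tag{12}$$
Call *model* any space $m$ spanned by vectors of a single basis $\mathcal B(\lambda)$, and let $P_m$ be its orthogonal projector. By (2), $F=P_{m^\star}Y$, where $m^\star$ minimizes $\|Y-P_mY\|^2+T^2\dim m$ over all models.

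### 3.2 Oracle Inequality

**PROPOSITION 2.** *If $T^2\ge12\,\varepsilon^2\ln(3NK_N)$, then*
$$E\|f_N-F\|^2\le4\min_\lambda\mathcal L(f_N,T,\mathcal B(\lambda))+24\,\varepsilon^2/N.$$

*Proof.* Choose a model $m_0$ such that, with $\varphi=P_{m_0}f_N$, the quantity $\mathcal L_0=\|f_N-\varphi\|^2+T^2\dim m_0$ equals the minimum above. For each model $m$, put
$$d_m=\dim m+\dim m_0,\qquad\chi_m=\|P_{m+m_0}W\|^2.$$
Expanding the inequality $\|Y-F\|^2+T^2\dim m^\star\le\|Y-\varphi\|^2+T^2\dim m_0$ gives
$$\|f_N-F\|^2\le\mathcal L_0-T^2\dim m^\star+2\varepsilon\langle W,F-\varphi\rangle.$$
Since $F-\varphi\in m^\star+m_0$, the last term is at most
$$2\varepsilon\sqrt{\chi_{m^\star}}\,\big(\|f_N-F\|+\|f_N-\varphi\|\big)\le\tfrac12\|f_N-F\|^2+\|f_N-\varphi\|^2+3\varepsilon^2\chi_{m^\star}.$$
Consequently
$$\tfrac12\|f_N-F\|^2\le2\mathcal L_0+\max_m\big(3\varepsilon^2\chi_m-T^2d_m\big).$$

A model with $d_m=0$ contributes 0 to the maximum. For the others, use $x\le12\varepsilon^2\exp(x/(12\varepsilon^2))$ and the chi-square bound $E\exp(\chi_m/4)\le2^{d_m/2}$. At most $K_N^d$ models have $d_m=d$. The expectation of the maximum is thus at most
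$$12\varepsilon^2\sum_{d\ge1}\Big(\sqrt2\,K_N\exp\big(-T^2/(12\varepsilon^2)\big)\Big)^d\le12\varepsilon^2\sum_{d\ge1}(2N)^{-d}\le12\varepsilon^2/N.\qquad∎$$

### 3.3 The Estimation Theorem

**THEOREM 1.** *Let $0<\alpha<p$, and let $\gamma$ be larger than a constant that depends only on $p$. Let $f=\tilde f*h$ be $\mathrm C^\alpha$ geometrically regular in the sense of Section 1.2. There is a constant $C$, independent of $h$ and $s$, such that for all $N$ and all $\varepsilon>0$ the bandlet estimator (12) satisfies*
$$E\|f_N-F\|^2\le C\,\big(\varepsilon^2\log_2N\big)^{\frac{\alpha}{\alpha+1}}+24\,\varepsilon^2/N.$$
*In particular, (1) holds for all $\varepsilon\le1$.*

*Proof.* Since $K_N$ is at most a fixed power of $N$, the threshold in (12) meets the condition of Proposition 2 when $\gamma$ is large enough. Proposition 1 bounds the minimum that appears there. ∎

**Large noise.** For $f=0$ and fixed $N$, the risk is a positive multiple of $\varepsilon^2$, by homogeneity. So (1) fails as $\varepsilon\to\infty$, and a remainder proportional to $\varepsilon^2$ is needed to cover every noise level.

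**The continuous image.** Summing the energies given by (5) over the scales $a\le N^{-1/2}$ yields $\|f-f_N\|^2\lesssim N^{-\min(\alpha,1/2)}$. For small $\varepsilon$, take $N$ of order $\varepsilon^{-4}$. Under the hypotheses of Theorem 1, we then have
$$E\|f-F\|^2=O\Big(\big(\varepsilon^2|\log\varepsilon|\big)^{\frac{\alpha}{\alpha+1}}\Big).$$
This gives the refinement mentioned in [2], in which the logarithm depends on the noise level alone. The estimator still uses no knowledge of $\alpha$ or of the blur.

## REFERENCES

1. A. Korostelev and A. Tsybakov, *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics **82**, Springer, 1993.
2. G. Peyré, E. Le Pennec, C. Dossal, and S. Mallat, "Geometrical image estimation with orthogonal bandlet bases," in *Wavelets XII*, Proc. SPIE **6701**, 2007.
3. C. Dossal, E. Le Pennec, and S. Mallat, "Bandlet image estimation with model selection," *Signal Processing* **91**, pp. 2743–2753, 2011. arXiv:0809.3092.
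4. S. Mallat and G. Peyré, "Orthogonal bandlet bases for geometric images approximation," *Comm. Pure Appl. Math.* **61**, pp. 1173–1212, 2008.
5. A. Cohen, I. Daubechies, and P. Vial, "Wavelets on the interval and fast wavelet transforms," *Appl. Comput. Harmon. Anal.* **1**, pp. 54–81, 1993.
6. E. Le Pennec and S. Mallat, "Bandelet image approximation and compression," *Multiscale Model. Simul.* **4**, pp. 992–1039, 2005.
7. D. Donoho and I. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika* **81**, pp. 425–455, 1994.
8. D. Donoho, "Wedgelets: nearly minimax estimation of edges," *Ann. Statist.* **27**, pp. 859–897, 1999.
9. E. Candès and D. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Comm. Pure Appl. Math.* **57**, pp. 219–266, 2004.
10. B. Alpert, "Wavelets and other bases for fast numerical linear algebra," in *Wavelets: A Tutorial in Theory and Applications*, C. K. Chui, ed., pp. 181–216, Academic Press, 1992.
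11. Y. Yomdin, "Remez-type inequality for discrete sets," *Israel J. Math.* **186**, pp. 45–60, 2011.
12. A. Barron, L. Birgé, and P. Massart, "Risk bounds for model selection via penalization," *Probab. Theory Related Fields* **113**, pp. 301–413, 1999.
13. P. Rigollet and J.-C. Hütter, *High-Dimensional Statistics*, lecture notes, arXiv:2310.19244, 2023.
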